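\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Rmk}[Def]{Remark}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\sA{\mathscr{A}}
\def\sG{\mathscr{G}}
\def\sR{\mathscr{R}}
\def\sX{\mathscr{X}}
\def\cB{\mathcal{B}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\eps{\varepsilon}
\def\Leb{\mathrm{Leb}}
\renewcommand{\d}{\mathrm{d}}

\title{Iterative Schemes for Markov Perfect Equilibria:\\
Convergence without Convexity for Almost Every Terminal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

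\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider best response iterations in continuous-time games with finitely many players, finitely many states and a finite horizon. The players' jump rates add up, and each running cost depends on the state and the player's own action. H\"ofer, Lauri\`ere, Soner and Yan proved that Picard and weighted Picard iterations converge for symmetric players with strongly convex costs. We remove both assumptions for Lebesgue almost every vector of terminal costs. For arbitrary non-negative, lower semicontinuous, superlinear running costs, these iterations and fictitious play then converge from every initial guess to the unique Markov perfect equilibrium. The Picard iteration is faster than every geometric rate, and it ends after finitely many steps if the action sets are finite. The exceptional set is empty for strongly convex costs, but need not be for strictly convex ones. In the strongly convex case with uniformly bounded data, we also show that the worst-case number of iterations grows linearly with the number of players.
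\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider games in which finitely many players control a continuous-time Markov chain on a finite state space up to a fixed horizon. Each player contributes a vector of jump rates and pays a running cost that depends on the state and on this contribution. A \emph{Markov perfect equilibrium} (MPE) is a profile of feedback controls each of which is optimal against the others, from every time and state. The equilibrium values solve the Nash system, which for symmetric players becomes the Nash-Lasry-Lions equation of \cite{HLSY,HSY}.

When the running costs are strongly convex, optimal actions are Lipschitz functions of the values. The Nash system is then a locally Lipschitz ordinary differential equation, and the MPE is unique, as Gomes, Mohr and Souza \cite{GMS} showed. Many models do not have this structure. Examples are the cyber-security game of \cite{KB}, whose controls are bang-bang, the asynchronous revision games of \cite{CKLS}, and games with fixed adjustment costs. Their Nash system is discontinuous. For finite action sets, existence of equilibria with some form of correlation is studied in \cite{Levy,LT}, and \cite{CKLS} identifies a unique equilibrium outcome in two classes of two-player games.

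A natural way to compute an MPE is to let the players respond optimally to the previous iterate, or to an average of past iterates as in fictitious play \cite{Brown}. The work closest to ours is that of H\"ofer, Lauri\`ere, Soner and Yan \cite{HLSY}. For symmetric players with strongly convex costs, they prove that Picard and weighted Picard iterations converge on every horizon, without monotonicity \cite[Theorem 3.2]{HLSY}. They name strong convexity as one of the reasons for this, and they replace the bang-bang controls of \cite{KB} by controls with a quadratic cost. Related results also rely on a regular best response. For diffusions, Han, Hu and Long \cite{HHL} and Andersson, Andersson and Ljung \cite{AAL} obtain geometric rates, and \cite{AAL} a super-exponential rate in a special class, for Hamiltonians with Lipschitz minimizers. For finite-state mean-field games, \cite{EFCK} obtains convergence under strong regularization.

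In this work we show that neither convexity nor symmetry is needed, provided that the terminal costs avoid a Lebesgue null set. The reason is a structural one. A player's own action enters her equation only through a minimum, which is Lipschitz however irregular the minimizer may be. This has two consequences. First, the Nash system has bounded divergence, so its trajectories cannot concentrate. Second, an irregular response of one player can feed back on itself only through the response of another, and along almost every trajectory two players are never singular at the same time.

The proof borrows from the theory of flows of non-smooth vector fields of DiPerna and Lions \cite{DL} and Ambrosio \cite{Amb}. We use measures on paths as in \cite{Amb}, averages of derivatives along trajectories as in \cite{CD}, and different scales for different blocks of variables as in \cite{BBC,Bou}. Bounds that depend on only one of two compared points are used in \cite{BCD,CC} to prove uniqueness of almost every trajectory. These results do not give ours. Uniqueness of almost every trajectory can fail even for divergence-free Sobolev fields \cite{BCD}, and uniqueness does not imply that successive approximations converge, by M\"uller's classical example \cite[Chapter 2]{CL}. We need an estimate that holds along a fixed trajectory at all scales at once, and we obtain it from a covering argument.

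Our main contributions are the following.
\begin{itemize}
\item Theorem \ref{thm:main} proves that Picard iterations, weighted Picard iterations and fictitious play converge for almost every terminal cost, for all running costs satisfying Assumption \ref{asm:cost}. For strongly convex costs it holds for every terminal cost, so it contains \cite[Theorem 3.2]{HLSY}.
\item For the same terminal costs, Proposition \ref{prop:rate} gives rates, Proposition \ref{prop:finite} gives finite termination of the Picard iteration for finite action sets, and Theorem \ref{thm:error} controls numerical errors.
\item Proposition \ref{prop:counter} shows that an exceptional set is unavoidable, even for symmetric players with a strictly convex polynomial cost.
\item In the model of \cite{HLSY} with $N+1$ players and uniformly bounded data, Theorem \ref{thm:N} shows that $O(N+\log(1/\delta))$ Picard iterations give accuracy $\delta$, and that order $N$ iterations can be necessary. The constants in the proof of \cite{HLSY} grow at least exponentially in $N$.
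\end{itemize}

Section \ref{sec:game} describes the game and Section \ref{sec:iterations} states the results. The convergence proofs are in Section \ref{sec:proofs}, and inexact iterations are treated in Section \ref{sec:errors}. Section \ref{sec:examples} contains the two examples that establish sharpness.

\vspace{5pt}
\textbf{Notation.} The players are $0,\dots,N$ with $N\ge1$, and the horizon is $T>0$. The state space $\sX$ has $m\ge2$ elements, and functions on $\sX$ are identified with vectors in $\R^m$. For $z\in\R^m$ and $x\in\sX$ we set $\Delta_xz:=(z(y)-z(x))_{y\ne x}\in\R^{m-1}$. Thus
$$
|a\cdot\Delta_xz|\le2|a|_1|z|_\infty,\qquad a\in\R^{m-1}.
$$
We put $D:=(N+1)m$ and write points of $\R^D$ as $(z^0,\dots,z^N)$ with $z^j\in\R^m$. The Lebesgue measure of $E$ is $|E|$ or $\Leb(E)$. For $v:[0,T]\to\R^D$ we set $\|v\|_\infty:=\sup_t|v(t)|_\infty$. For a family $\gamma=(\gamma^0,\dots,\gamma^N)$ of bounded Borel maps $[0,T]\times\sX\to\R^{m-1}$ we set
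$$
|\gamma^j(t)|:=\max_{x\in\sX}|\gamma^j(t,x)|_1,\qquad \|\gamma\|_{L^1}:=\sum_{j=0}^N\int_0^T|\gamma^j(t)|\,\d t .
$$
Families that agree for almost every $t$ are identified.

\section{Finite-player game}
\label{sec:game}

\subsection{Dynamics}

A \emph{control} is a bounded Borel map $[0,T]\times\sX\to\R_+^{m-1}$, and $\sA$ denotes the set of \emph{profiles} $\beta=(\beta^0,\dots,\beta^N)$ of controls. Under $\beta$, the state $X$ is a Markov chain that jumps from $x$ to $y\ne x$ at rate $\sum_j\beta^j_y(t,x)$. Its generator is therefore $z\mapsto\sum_j\beta^j(t,x)\cdot\Delta_xz$.

\subsection{Control problem of a single player}

Player $i$ has a running cost $\ell^i:\sX\times\R_+^{m-1}\to[0,\infty]$ and a terminal cost $g^i\in\R^m$. We call $g=(g^0,\dots,g^N)\in\R^D$ the terminal cost of the game. The following is our only standing assumption.

\begin{Asm}
\label{asm:cost}
For all $i$ and $x$, the function $\ell^i(x,\cdot)$ is lower semicontinuous, is not identically $+\infty$, and satisfies $\ell^i(x,a)/|a|_1\to\infty$ as $|a|_1\to\infty$.
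\end{Asm}

The \emph{action set} is $A^i(x):=\{a:\ell^i(x,a)<\infty\}$. Any non-negative continuous cost on a non-empty compact action set is allowed, and in particular any non-negative cost on a finite one. Uncontrolled transitions are included by translating the action sets.

If player $i$ uses the control $a$ and each $j\ne i$ uses $\beta^j$, her cost and her value are
$$
J^i(t,x,a;\beta):=\E\Big[\int_t^T\ell^i(X_s,a(s,X_s))\,\d s+g^i(X_T)\,\Big|\,X_t=x\Big],\qquad v^{\beta,i}:=\inf_aJ^i(\cdot,\cdot,a;\beta).
$$
We write $v^\beta=(v^{\beta,0},\dots,v^{\beta,N})$. The \emph{Hamiltonian}
\begin{equation}
\label{eq:H}
H^i(x,p):=\min_{a\in\R^{m-1}_+}\{\ell^i(x,a)+a\cdot p\},\qquad p\in\R^{m-1},
\end{equation}
is finite, concave and non-decreasing in $p$. Its superdifferential $\partial H^i(x,p)$ is the convex hull of the minimizers in \eqref{eq:H}. Both $\partial H^i(x,\cdot)$ and the set of minimizers are locally bounded and have closed graph. In particular, minimizers can be selected in a Borel way.

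By the standard verification argument \cite{FS}, $v^{\beta,i}$ is the unique Lipschitz solution of
\begin{equation}
\label{eq:HJB}
-\frac{\d}{\d t}v^i(t,x)=H^i(x,\Delta_xv^i(t))+\sum_{j\ne i}\beta^j(t,x)\cdot\Delta_xv^i(t),\qquad v^i(T)=g^i .
\end{equation}
A control is optimal from every $(t,x)$ exactly when it attains the minimum in $H^i(x,\Delta_xv^{\beta,i}(t))$ for all $x$ and almost all $t$. Since $\ell^i\ge0$ and a player may always take her cheapest action,
\begin{equation}
\label{eq:cv}
\|v^\beta\|_\infty\le c_v:=R+T\max_{i,x}H^i(x,0)\qquad\text{whenever }|g|_\infty\le R .
\end{equation}

\subsection{Markov perfect equilibria and the Nash system}

A profile $\alpha\in\sA$ is \emph{greedy} for $v:[0,T]\to\R^D$ if $\alpha^i(t,x)\in\partial H^i(x,\Delta_xv^i(t))$ for all $i,x$ and almost all $t$. The set $\sR(\beta)$ of \emph{best responses} to $\beta$ consists of the profiles that are greedy for $v^\beta$. This allows a player to randomize among her optimal actions. A best response is \emph{pure} if it consists of minimizers in \eqref{eq:H}. Pure best responses always exist.

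\begin{Def}
{\rm A profile $\alpha\in\sA$ is a} Markov perfect equilibrium {\rm if $\alpha\in\sR(\alpha)$. It is} pure {\rm if it is a pure best response to itself, that is, if $J^i(\cdot,\cdot,\alpha^i;\alpha)=v^{\alpha,i}$ for all $i$.}
\end{Def}

The equilibrium values $v=v^\alpha$ are thus the Lipschitz solutions of the \emph{Nash system}
\begin{equation}
\label{eq:Nash}\tag{Nash}
\begin{cases}
-\frac{\d}{\d t}v^i(t,x)=H^i(x,\Delta_xv^i(t))+\sum_{j\ne i}\alpha^j(t,x)\cdot\Delta_xv^i(t),\\
\alpha\text{ is greedy for }v,\qquad v(T)=g .
\end{cases}
\end{equation}

\begin{Rmk}[The symmetric model]
\label{rmk:sym}
{\rm In \cite{HLSY}, each player has her own position in $\cX=\{1,\dots,d\}$, so $\sX=\cX^{N+1}$. Player $i$ picks $b\in\R_+^{d-1}$, moves to position $y$ at rate $\lambda^0_y+\lambda^1_yb_y$, and pays a continuous cost $\ell(b)\ge0$. The data $\lambda^0,\lambda^1,\ell$ and the terminal cost are common to all players, as functions of a player's own position and the empirical distribution of the others. Let $\ell^i(x,a)$ be the least cost of a $b$ that produces the rates $a$. Assumption \ref{asm:cost} holds whenever $\ell$ is superlinear.

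It is assumed in \cite{HLSY} that $\ell-\gamma|b|_2^2$ is convex for some $\gamma>0$. The optimal $b$ is then a Lipschitz function of $p$, and
\begin{equation}
\label{eq:cH}
|\nabla H^i(x,p)-\nabla H^i(x,p')|_1\le c_H|p-p'|_\infty,
\end{equation}
where $c_H$ depends only on $d$, $\gamma$ and $\max\lambda^1$. The rates are affine in $b$. Hence, for a symmetric initial profile and constant weights, the iterations below are those of \cite{HLSY}.}
\end{Rmk}

\section{Picard-type iterations}
\label{sec:iterations}

Fix weights $\rho_n\in[0,1)$ with $\sum_n(1-\rho_n)=\infty$. Given $\beta^{(0)}\in\sA$, define for $n\ge1$
\begin{equation}
\label{eq:iteration}
v^{(n)}:=v^{\beta^{(n-1)}},\qquad\alpha^{(n)}\in\sR(\beta^{(n-1)}),\qquad\beta^{(n)}:=\rho_n\beta^{(n-1)}+(1-\rho_n)\alpha^{(n)} .
\end{equation}
Ties in the choice of $\alpha^{(n)}$ may be broken arbitrarily. The case $\rho_n\equiv0$ is the \emph{Picard algorithm}, the case $\rho_n\equiv\rho\in(0,1)$ is the \emph{weighted Picard algorithm}, and $\rho_n=n/(n+1)$ gives \emph{fictitious play}.

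\begin{Thm}
\label{thm:main}
Let Assumption \ref{asm:cost} hold. There is a set $\sG\subset\R^D$ with Lebesgue null complement, depending only on $T$ and the running costs, such that the following holds for every $g\in\sG$.
\begin{enumerate}
\item[(i)] The game has exactly one MPE $\alpha$, and it is pure. Let $v:=v^\alpha$.
\item[(ii)] For every $\beta^{(0)}\in\sA$, all weights as above and every choice of best responses, $v^{(n)}\to v$ uniformly, and $\alpha^{(n)}\to\alpha$ and $\beta^{(n)}\to\alpha$ in $L^1$. If the Hamiltonians are differentiable in $p$, then $\alpha^{(n)}\to\alpha$ uniformly.
\end{enumerate}
If the Hamiltonians have locally Lipschitz gradients, then $\sG=\R^D$.
\end{Thm}

The lack of regularity does not slow down the asymptotic convergence. Set
$$
E_n:=\|\beta^{(n)}-\alpha\|_{L^1}+\|\alpha^{(n+1)}-\alpha\|_{L^1}+\|v^{(n+1)}-v\|_\infty .
$$

\begin{Prop}
\label{prop:rate}
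Let $g\in\sG$ and $\eps\in(0,1)$. There is a constant $C_\eps$, depending only on $\eps$ and the game, such that
$$
E_n\le C_\eps\,\|\beta^{(0)}-\alpha\|_{L^1}\prod_{k=1}^n\big(\rho_k+\eps(1-\rho_k)\big),\qquad n\ge1 .
$$
Thus, for every $\eps>0$, $E_n$ is $O(\eps^n)$ for the Picard algorithm, $O((\rho+\eps)^n)$ for the weighted Picard algorithm, and $O(n^{-1+\eps})$ for fictitious play.
\end{Prop}

The base $\rho$ and the exponent $-1$ cannot be lowered. Indeed, if the best response does not depend on $\beta$, then $\beta^{(n)}-\alpha=\rho_1\cdots\rho_n(\beta^{(0)}-\alpha)$.

\begin{Prop}
\label{prop:finite}
Suppose that all action sets are finite and $g\in\sG$. There is $n_*$, depending only on the game, such that the Picard algorithm satisfies $\alpha^{(n)}=\alpha$ and $v^{(n)}=v$ for all $n\ge n_*$, for every initial profile and every tie-breaking rule.
\end{Prop}

The constants $C_\eps$ and $n_*$ depend on $g$ and are not explicit. Under \eqref{eq:cH} we can determine how the number of iterations depends on the number of players.

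\begin{Thm}
\label{thm:N}
\begin{enumerate}
\item[(i)] If \eqref{eq:cH} holds and $|g|_\infty\le R$, then the Picard algorithm satisfies, for every $\beta^{(0)}\in\sA$,
$$
\|v^{(n+1)}-v\|_\infty\le2c_v\frac{(4c_vc_HNT)^n}{n!},\qquad n\ge0 .
$$
The right-hand side is at most $2c_v2^{-n}$ once $n\ge8ec_vc_HNT$.
\item[(ii)] There is a symmetric model with $d=2$, $T=1$, quadratic running cost and smooth data independent of $N$, such that for $\beta^{(0)}=0$ and all weights,
$$
\|v^{(n)}-v\|_\infty\ge3/4,\qquad1\le n\le N/32-3 .
$$
\end{enumerate}
\end{Thm}

In the symmetric model with $d$ and $T$ fixed, $c_v$ and $c_H$ are bounded independently of $N$ as soon as $g$, $\ell(0)$, $\lambda^1$ and $1/\gamma$ are. Our last statement concerns the exceptional set.

\begin{Prop}
\label{prop:counter}
There is a symmetric two-player model with $d=2$ and a strictly convex polynomial running cost with the following property. For all terminal costs in a non-empty open subset of the space of symmetric terminal costs, the Picard algorithm started at $\beta^{(0)}=0$ does not converge, and the MPE is not unique.
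\end{Prop}

\begin{Rmk}
{\rm Symmetric terminal costs form a null set of $\R^D$. Without Lipschitz gradients, Theorem \ref{thm:main} therefore makes no claim about an exactly symmetric game. By Proposition \ref{prop:counter}, the corresponding claim for almost every \emph{symmetric} terminal cost is false: identical players reach the singularities of their responses simultaneously. An arbitrarily small random perturbation of the terminal costs restores convergence, see Corollary \ref{cor:random}.}
\end{Rmk}

\section{Convergence proof}
\label{sec:proofs}

Subsection \ref{ss:est} contains two estimates. In Subsection \ref{ss:contraction} we define regular solutions of \eqref{eq:Nash} and show that the best response contracts toward them. Subsection \ref{ss:ae} proves that almost every terminal cost admits a regular solution, and Subsection \ref{ss:rates} draws the conclusions.

We fix $R>0$ and consider terminal costs with $|g|_\infty\le R$. Let $c_v$ be as in \eqref{eq:cv}. Let $c_a$ be an upper bound for $|a|_1$ over all $a\in\partial H^j(x,\Delta_xz)$, all $j,x$, and all $|z|_\infty\le c_v+1$.

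\subsection{Estimates}
\label{ss:est}

The first lemma is a maximum norm version of \cite[Lemma 4.4]{HLSY}. It is essential that $j=i$ does not appear in the sum.

\begin{Lem}
\label{lem:value}
For all $\beta,\tilde\beta\in\sA$, all $i$ and all $t\in[0,T]$,
$$
|v^{\beta,i}(t)-v^{\tilde\beta,i}(t)|_\infty\le2c_v\sum_{j\ne i}\int_t^T|\beta^j(s)-\tilde\beta^j(s)|\,\d s .
$$
\end{Lem}

\begin{proof}
Let $a$ be an optimal control of player $i$ against $\tilde\beta$, and put $e:=v^{\beta,i}-v^{\tilde\beta,i}$. Then $e(T)=0$, and \eqref{eq:HJB} gives
$$
-\frac{\d}{\d t}e\le\Big(a+\sum_{j\ne i}\beta^j\Big)\cdot\Delta_xe+\sum_{j\ne i}(\beta^j-\tilde\beta^j)\cdot\Delta_xv^{\tilde\beta,i} .
$$
The first term on the right is a Markov generator applied to $e$. The second is at most $2c_v\sum_{j\ne i}|\beta^j(t)-\tilde\beta^j(t)|$. Dynkin's formula yields the upper bound on $e$. Exchanging $\beta$ and $\tilde\beta$ yields the lower bound.
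\end{proof}

Actions are no longer Lipschitz functions of values, so we measure their oscillation. For $z\in\R^m$ with $|z|_\infty\le c_v$ and $r\ge0$, let
$$
\omega_j(z,r):=2c_v\max|a-a'|_1 ,
$$
where the maximum is over $x\in\sX$, $a\in\partial H^j(x,\Delta_xz)$ and $a'\in\partial H^j(x,\Delta_xz')$, with $|z'-z|_\infty\le r$ and $|z'|_\infty\le c_v+1$. This function is upper semicontinuous, non-decreasing in $r$, and bounded by $4c_vc_a$.

Let $Q(z,r):=\{z'\in\R^m:|z'-z|_\infty\le r\}$ and $c_m:=4\sqrt m$. The next lemma is a form of a known oscillation estimate for monotone maps \cite{AA}. We include a proof.

\begin{Lem}
\label{lem:osc}
There are locally finite Borel measures $\nu_0,\dots,\nu_N$ on $\R^m$ such that
$$
\frac{\omega_j(z,r)}{r}\le\frac{\nu_j(Q(z,c_mr))}{|Q(z,c_mr)|},\qquad|z|_\infty\le c_v,\quad r>0 .
$$
\end{Lem}

\begin{proof}
Let $\phi$ be convex on $\R^m$ and let $\nu\ge0$ be its distributional Laplacian. Write $B(z,s)$ for closed Euclidean balls, and $C$ for constants depending only on $m$. We claim that for every $z$ and $s>0$ there is $\xi\in\R^m$ such that $\tilde\phi(y):=\phi(y)-\phi(z)-\xi\cdot(y-z)$ satisfies
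\begin{equation}
\label{eq:convex}
0\le\tilde\phi\le Cs^{2-m}\nu(B(z,4s))\qquad\text{on }B(z,2s).
\end{equation}
Suppose first that $\phi$ is smooth, and take $\xi=\nabla\phi(z)$, so that $\tilde\phi\ge0$. The mean $M(\sigma)$ of $\tilde\phi$ over $\partial B(z,\sigma)$ is convex and non-decreasing in $\sigma$, with $M(0)=0$. By the divergence theorem, $M'(\sigma)=C\sigma^{1-m}\nu(B(z,\sigma))$. For $y\in B(z,2s)$, Jensen's inequality on $B(y,s)\subset B(z,3s)$ gives
$$
\tilde\phi(y)\le3^mM(3s)\le3^{m+1}sM'(3s).
$$
This is \eqref{eq:convex} with $3s$ in place of $4s$. In general, apply this to mollifications of $\phi$, and pass to a subsequence along which their gradients at $z$ converge.

If $\zeta$ is a subgradient of $\phi$ at a point of $B(z,s)$, then $s|\zeta-\xi|_2\le\max_{B(z,2s)}\tilde\phi$. Hence any two such subgradients differ by at most $Cs^{1-m}\nu(B(z,4s))$.

Now take $\phi(y)=-H^j(x,\Delta_xy)$ and $s=\sqrt m\,r$, so that $Q(z,r)\subset B(z,s)$ and $B(z,4s)\subset Q(z,c_mr)$. Each $a\in\partial H^j(x,\Delta_xy)$ yields a subgradient of $\phi$ at $y$ whose coordinates other than $x$ are those of $-a$. We may therefore take for $\nu_j$ a constant multiple of the sum over $x$ of the measures $\nu$.
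\end{proof}

\subsection{Contraction toward regular solutions}
\label{ss:contraction}

A \emph{scale vector} is an element $w\in(0,1]^{N+1}$. For a solution $v$ of \eqref{eq:Nash}, an interval $I\subset[0,T]$ and $r>0$, set
$$
\Psi_w(v,I,r):=\max_i\ \frac1{w_ir}\sum_{j\ne i}\int_I\omega_j(v^j(t),w_jr)\,\d t .
$$
If the value of each player $j$ is wrong by at most $w_jr$ on $I$, then the resulting responses on $I$ change the value of player $i$ by at most $\Psi_w(v,I,r)\,w_ir$.

\begin{Def}
{\rm A solution $v$ of \eqref{eq:Nash} is} $\eps$-regular {\rm if $[0,T]$ can be divided into finitely many consecutive closed intervals $I_1,\dots,I_K$ of positive length, with scale vectors $w^1,\dots,w^K$, such that
$$
\Psi_{w^k}(v,I_k,r)\le\eps\qquad\text{for all }r>0\text{ and all }k .
$$
It is} regular {\rm if it is $\eps$-regular for every $\eps>0$.}
\end{Def}

We always number the intervals backward in time, so that $T\in I_1$.

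\begin{Prop}
\label{prop:contraction}
Let $(v,\alpha)$ solve \eqref{eq:Nash} with $v$ regular, and let $\eps>0$. There is a norm $\|\cdot\|_\eps$, equivalent to $\|\cdot\|_{L^1}$, with the following property. If $\beta\in\sA$, if $\|\hat v-v^\beta\|_\infty\le\delta\le1$, and if $\hat\alpha$ is greedy for $\hat v$, then
$$
\|\hat\alpha-\alpha\|_\eps\le\eps\big(\|\beta-\alpha\|_\eps+\delta\big).
$$
\end{Prop}

\begin{proof}
Take intervals and scale vectors for which $v$ is $(\eps/2)$-regular, and let $\kappa:=\min_{k,i}w_i^k$. Define
$$
D_k(\gamma):=\max_i\frac{2c_v}{w_i^k}\sum_{j\ne i}\int_{I_k}|\gamma^j(t)|\,\d t,\qquad\|\gamma\|_\eps:=\max_k\,(\kappa/2)^kD_k(\gamma).
$$
Since $N\ge1$, this norm is equivalent to $\|\cdot\|_{L^1}$. Write $D_k=D_k(\beta-\alpha)$. For $t\in I_k$ and every $j$, Lemma \ref{lem:value} gives
$$
|\hat v^j(t)-v^j(t)|_\infty\le\delta+\sum_{l\le k}w_j^lD_l\le w_j^kr_k,\qquad r_k:=D_k+\frac1\kappa\Big(\delta+\sum_{l<k}D_l\Big).
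$$
Hence $2c_v|\hat\alpha^j(t)-\alpha^j(t)|\le\omega_j(v^j(t),w_j^kr)$ for almost all $t\in I_k$ and all $r>r_k$. Integrating and letting $r\downarrow r_k$, we obtain $D_k(\hat\alpha-\alpha)\le\eps r_k/2$. Finally, $\kappa^{-1}\sum_{l\ge1}(\kappa/2)^l\le1$ implies $(\kappa/2)^kr_k\le2\|\beta-\alpha\|_\eps+\delta$.
\end{proof}

\subsection{Almost every solution is regular}
\label{ss:ae}

We first construct a family of solutions that does not concentrate.

\begin{Lem}
\label{lem:eta}
There are a constant $c_\eta$ and a finite Borel measure $\eta$ on $C([0,T];\R^D)$ with the following properties. Its support $\cS$ is compact and consists of uniformly Lipschitz solutions of \eqref{eq:Nash}, each with its own terminal cost $v(T)$. The image of $\eta$ under $v\mapsto v(T)$ is the Lebesgue measure on $[-R,R]^D$. Moreover,
\begin{equation}
\label{eq:compress}
\eta(\{v:v(t)\in E\})\le c_\eta|E|\qquad\text{for all }t\in[0,T]\text{ and all Borel }E\subset\R^D .
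\end{equation}
\end{Lem}

\begin{proof}
For $\sigma\in(0,1]$, let $H^i_\sigma$ be the mollification of $H^i$ in $p$ at scale $\sigma$. It is smooth, concave and non-decreasing, and its gradient is locally bounded uniformly in $\sigma$. Consider the equation $-\frac{\d}{\d t}v=F_\sigma(v)$ with $v(T)=g\in[-R,R]^D$, where
$$
F^i_\sigma(z)(x):=H^i_\sigma(x,\Delta_xz^i)+\sum_{j\ne i}\nabla H^j_\sigma(x,\Delta_xz^j)\cdot\Delta_xz^i .
$$
If $z^i$ is maximal at $x$, then $F^i_\sigma(z)(x)\le H^i_\sigma(x,0)$. If it is minimal at $x$, the opposite inequality holds. So the solutions exist on $[0,T]$, and they are bounded and Lipschitz uniformly in $\sigma$ and $g$.

For $j\ne i$, the factor $\nabla H^j_\sigma(x,\Delta_xz^j)$ does not depend on $z^i$. Therefore
$$
\frac{\partial F^i_\sigma(z)(x)}{\partial z^i(x)}=-\sum_{j=0}^N|\nabla H^j_\sigma(x,\Delta_xz^j)|_1 .
$$
No second derivative appears, so $\operatorname{div}F_\sigma$ is locally bounded uniformly in $\sigma$. Let $\eta_\sigma$ be the image of the Lebesgue measure on $[-R,R]^D$ under the solution map. By Liouville's formula it satisfies \eqref{eq:compress}, with $c_\eta$ independent of $\sigma$.

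All $\eta_\sigma$ are carried by one compact set, so $\eta_{\sigma_k}\to\eta$ weakly along some sequence $\sigma_k\to0$. The marginal at time $T$ is preserved. The bound \eqref{eq:compress} passes to the limit for open sets, and then extends to Borel sets by outer regularity.

Every $v\in\cS$ is a uniform limit of solutions $v_k$ of the equations with parameter $\sigma_k$. Along a subsequence, the bounded functions $\alpha^j_k:=\nabla H^j_{\sigma_k}(x,\Delta_xv^j_k)$ converge weakly-$*$ to some $\alpha^j$. The integrated equation passes to the limit. For each rational $p$, so does the inequality
$$
H^j_{\sigma_k}(x,p)\le H^j_{\sigma_k}(x,\Delta_xv_k^j)+\alpha_k^j\cdot(p-\Delta_xv_k^j).
$$
Thus $\alpha$ is greedy for $v$, and $(v,\alpha)$ solves \eqref{eq:Nash}.
\end{proof}

For a scale vector $w$, let $|z|_w:=\max_j|z^j|_\infty/w_j$, and let $B_w(z,r)\subset\R^D$ be the corresponding closed balls.

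\begin{Lem}
\label{lem:tube}
Let $v,\tilde v\in\cS$ and $L:=2(N+1)c_a$. Let $I$ be a closed interval with $L|I|\le1/4$ and $\Psi_w(v,I,r)\le1/4$. If $|\tilde v(s)-v(s)|_w<r/2$ for some $s\in I$, then $|\tilde v-v|_w<r$ on all of $I$.
\end{Lem}

\begin{proof}
Put $e:=\tilde v-v$. Subtracting the two equations, we find that almost everywhere
$$
\Big|\frac{\d}{\d t}e^i\Big|_\infty\le L|e^i|_\infty+\sum_{j\ne i}\omega_j(v^j,|e^j|_\infty).
$$
If the claim fails, let $t\in I$ be a time closest to $s$ with $|e(t)|_w=r$. Integration between $s$ and $t$ gives $|e^i(t)|_\infty<(\frac12+\frac14+\frac14)w_ir$ for every $i$, a contradiction.
\end{proof}

Let $U:=[-c_v-1,c_v+1]^D$. Let $\pi_j$ be the restriction to $U$ of the product of $\nu_j$ in the variable $z^j$ and the Lebesgue measure in the remaining variables. These are finite measures. We set
$$
\pi^w:=\sum_{j=0}^N\frac{w_j}{\min_{i\ne j}w_i}\,\pi_j .
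$$
The following covering estimate is the core of the proof. Its constant depends neither on $w$ nor on $\Lambda$.

\begin{Lem}
\label{lem:cover}
Let $\eps\in(0,1/4]$ and let $F\subset\R^D$ be closed. Suppose that $\pi^w\le\Lambda\,\Leb+\pi$ for a constant $\Lambda$ and a finite measure $\pi$. Divide $[0,T]$ into $K$ closed intervals of equal length. Let $\cB_K$ be the set of $v\in\cS$ such that, for at least one of these intervals $I$,
\begin{equation}
\label{eq:bad}
v(\max I)\in F\qquad\text{and}\qquad\sup_{r>0}\Psi_w(v,I,r)>\eps .
\end{equation}
Then
$$
\limsup_{K\to\infty}\eta(\cB_K)\le\frac{2\cdot8^Dc_\eta T}{\eps}\,\pi(F).
$$
\end{Lem}

\begin{proof}
Since $r\Psi_w(v,I,r)$ is non-decreasing in $r$, the supremum may be taken over rational $r$. Hence $\cB_K$ is a Borel set. Put $h:=T/K$, fix one interval $I$, and let $\cB$ be the set of $v\in\cS$ satisfying \eqref{eq:bad} for this $I$. Below, the constant $C$ and the meaning of ``$K$ large'' may depend on $w$, $\eps$ and $\Lambda$, but not on $I$ or $v$, and $C$ does not depend on $K$.

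\vspace{5pt}\noindent
\emph{Step 1.} We attach a tube of large measure to each $v\in\cB$. As the $\omega_j$ are bounded, $\Psi_w(v,I,r)>\eps$ forces $r\le Ch$. We may therefore choose $r_v\in(0,Ch]$ with
\begin{equation}
\label{eq:stop}
\Psi_w(v,I,r_v)>\eps\qquad\text{and}\qquad\Psi_w(v,I,r)\le\eps\quad\text{for all }r\ge2r_v .
\end{equation}
Set
$$
\cT_v:=\{(t,z):t\in I,\ z\in B_w(v(t),c_mr_v)\},\qquad b_v:=|B_w(0,c_mr_v)| .
$$
For $K$ large, $\cT_v\subset I\times(U\cap F^K)$, where $F^K$ is the closed $Ch$-neighborhood of $F$. The ball $B_w(z,c_mr)$ is the product of the cubes $Q(z^j,c_mw_jr)$. Lemma \ref{lem:osc} thus gives
$$
\frac{\omega_j(v^j(t),w_jr_v)}{w_jr_v}\le\frac{\pi_j(B_w(v(t),c_mr_v))}{b_v},\qquad t\in I .
$$
Consequently,
$$
\eps<\Psi_w(v,I,r_v)\le\frac{(\d t\otimes\pi^w)(\cT_v)}{b_v}\le\Lambda h+\frac{(\d t\otimes\pi)(\cT_v)}{b_v}.
$$
For $K$ large we have $\Lambda h\le\eps/2$, and then
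\begin{equation}
\label{eq:heavy}
b_v\le\frac2\eps\,(\d t\otimes\pi)(\cT_v).
\end{equation}

\noindent
\emph{Step 2.} We select tubes as in Vitali's covering lemma. Group the paths in $\cB$ according to the dyadic interval $(2^{-k-1},2^{-k}]$ containing $r_v$. Starting with the largest radii, choose in each group a maximal family of tubes that are disjoint from each other and from all tubes chosen earlier. The chosen set $\cB'\subset\cB$ is countable, because tubes have positive Lebesgue measure. By maximality, for each $\tilde v\in\cB$ there is $v\in\cB'$ with $\cT_{\tilde v}\cap\cT_v\ne\emptyset$ and $r_{\tilde v}\le2r_v$. In particular, $|\tilde v(s)-v(s)|_w\le3c_mr_v$ for some $s\in I$.

\vspace{5pt}\noindent
\emph{Step 3.} For $K$ large, \eqref{eq:stop} allows us to apply Lemma \ref{lem:tube} to this pair with $r=8c_mr_v$. It follows that $\tilde v(\max I)\in B_w(v(\max I),8c_mr_v)$. By \eqref{eq:compress}, \eqref{eq:heavy} and the disjointness of the chosen tubes,
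$$
\eta(\cB)\le8^Dc_\eta\sum_{v\in\cB'}b_v\le\frac{2\cdot8^Dc_\eta}{\eps}\,h\,\pi(F^K).
$$
We sum over the $K$ intervals. Since $F$ is closed, $\pi(F^K)\to\pi(F)$ as $K\to\infty$.
\end{proof}

It remains to choose the scale vectors. Near the singularities of player $k$ we use a small scale for her and scale one for everybody else.

\begin{Prop}
\label{prop:ae}
For almost every $g\in[-R,R]^D$, the system \eqref{eq:Nash} has a regular solution.
\end{Prop}

\begin{proof}
Fix $\eps\in(0,1/4]$ and $\kappa\in(0,1)$.

\vspace{5pt}\noindent
\emph{Step 1.} We separate the singularities of different players. Let $\pi_j=f_j\,\Leb+\pi_j^s$ be the Lebesgue decomposition. Let $Z_j\subset\R^m$ be a Lebesgue null Borel set that carries the singular part of $\nu_j$. By the product structure, $\pi_j^s$ is carried by
$$
S_j:=\{z\in\R^D:z^j\in Z_j\text{ and }z^i\notin Z_i\text{ for all }i\ne j\}.
$$
These sets are pairwise disjoint. Choose compact sets $Y_j\subset S_j$ with $\pi_j^s(\R^D\setminus Y_j)\le\kappa^2$, and pairwise disjoint open sets $O_j\supset Y_j$. The closed sets
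$$
F_k:=\R^D\setminus\bigcup_{j\ne k}O_j,\qquad k=0,\dots,N,
$$
cover $\R^D$. Choose $\Lambda_0$ such that $\int(f_j-\Lambda_0)^+\le\kappa^2$ for all $j$, and put $\pi_j':=(f_j-\Lambda_0)^+\Leb+\pi_j^s$. Then
$$
\pi_j\le\Lambda_0\,\Leb+\pi_j'\qquad\text{and}\qquad\pi_j'(F_k)\le2\kappa^2\quad\text{for }j\ne k .
$$

\noindent
\emph{Step 2.} For each $k$, take the scale vector with $w_k=\kappa$ and $w_j=1$ for $j\ne k$. Then
$$
\pi^w=\kappa\pi_k+\frac1\kappa\sum_{j\ne k}\pi_j\le\frac{N\Lambda_0}\kappa\,\Leb+\pi,\qquad\pi:=\kappa\pi_k+\frac1\kappa\sum_{j\ne k}\pi_j',
$$
and $\pi(F_k)\le\kappa(\pi_k(U)+2N)$. Let $\cB^k_K$ be the set of Lemma \ref{lem:cover} for this $w$ and $F=F_k$.

Since the $F_k$ cover $\R^D$, every $v\in\cS$ outside $\bigcup_k\cB^k_K$ is $\eps$-regular. This holds for every $K$. By Lemma \ref{lem:cover}, the paths that are not $\eps$-regular therefore have outer $\eta$-measure at most
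$$
\kappa\,\frac{2\cdot8^Dc_\eta T}{\eps}\sum_{k=0}^N\big(\pi_k(U)+2N\big).
$$

\noindent
\emph{Step 3.} Let $\kappa\downarrow0$, and then let $\eps\downarrow0$ along a sequence. We conclude that $\eta$-almost every path is regular. By inner regularity, $\eta$ is carried by a $\sigma$-compact set of regular solutions. Its image under $v\mapsto v(T)$ is $\sigma$-compact and has full Lebesgue measure in $[-R,R]^D$.
\end{proof}

\subsection{Convergence and rates}
\label{ss:rates}

\begin{proof}[Proof of Theorem \ref{thm:main} and Proposition \ref{prop:rate}]
Let $\sG$ be the set of $g$ such that, for some positive integer $R\ge|g|_\infty$, the system \eqref{eq:Nash} has a regular solution. Its complement is null by Proposition \ref{prop:ae}.

Let $g\in\sG$, let $(v,\alpha)$ be such a solution, and let $\eps\in(0,1)$. Proposition \ref{prop:contraction} with $\delta=0$ gives
\begin{equation}
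\label{eq:contract}
\|\hat\alpha-\alpha\|_\eps\le\eps\|\beta-\alpha\|_\eps\qquad\text{for all }\beta\in\sA\text{ and }\hat\alpha\in\sR(\beta).
\end{equation}
Taking $\hat\alpha=\beta$ shows that $\alpha$ is the only MPE. Taking $\beta=\alpha$ and a pure best response $\hat\alpha$ shows that $\alpha$ is pure. Next, \eqref{eq:iteration} and \eqref{eq:contract} yield
$$
\|\beta^{(n)}-\alpha\|_\eps\le\big(\rho_n+\eps(1-\rho_n)\big)\|\beta^{(n-1)}-\alpha\|_\eps .
$$
By \eqref{eq:contract}, Lemma \ref{lem:value} and the equivalence of norms, $E_n$ is at most a constant times $\|\beta^{(n)}-\alpha\|_\eps$. This proves the bound of Proposition \ref{prop:rate}. The product in that bound is at most $\exp(-(1-\eps)\sum_{k\le n}(1-\rho_k))$. It tends to zero, and it is $O(n^{-1+\eps})$ for fictitious play. If the concave functions $H^i(x,\cdot)$ are differentiable, their gradients are continuous, so $\alpha^{(n),i}=\nabla H^i(x,\Delta_xv^{(n),i})$ converges uniformly.

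Finally, suppose that the gradients are locally Lipschitz. Then $\omega_j(z,r)\le Cr$, and $\Psi_w(v,I,r)\le CN|I|$ for $w=(1,\dots,1)$. So every solution is regular. A solution exists for every $g\in[-R,R]^D$, because $\{v(T):v\in\cS\}$ is compact and has full measure in this cube. Hence $\sG=\R^D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Call player $j$ \emph{undecided} at time $s$ if, for some $x$, the minimum in $H^j(x,\Delta_xv^j(s))$ is attained by two actions. Let $\theta>0$ be a lower bound for $c_v|a-a'|_1$ over distinct elements of any one action set. Let $L_v>0$ be a Lipschitz constant of $v$.

\vspace{5pt}\noindent
\emph{Step 1.} Suppose that $j$ is undecided at a time $s$ in an interval $I$ of positive length. By the triangle inequality, $\omega_j(v^j(t),r)\ge\theta$ whenever $|t-s|\le r/L_v$. So $\int_I\omega_j(v^j(t),r)\,\d t\ge\theta r/L_v$ for small $r$. Now suppose that two players are each undecided somewhere in $I$. Given $w$, label them $i,j$ so that $w_i\le w_j$. Then $\Psi_w(v,I,r)\ge\theta/L_v$ for small $r$.

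Take intervals $I_1,\dots,I_K$ for which $v$ is $\eps$-regular with $\eps<\theta/L_v$. For each $k$ there is then a player $j_k$ such that no other player is ever undecided in $I_k$. Letting $r\downarrow0$ in the definition of $\eps$-regularity also gives $\omega_j(v^j(t),0)=0$ for almost all $t$. That is,
\begin{equation}
\label{eq:single}
\partial H^j(x,\Delta_xv^j(t))=\{\alpha^j(t,x)\}\qquad\text{for all }j,x\text{ and almost all }t .
\end{equation}

\noindent
\emph{Step 2.} On the compact interval $I_k$, the optimal action of each player $i\ne j_k$ is better than her other actions by a uniform margin. Moreover, $\beta^{(1)}$ is bounded by $c_a$. Proposition \ref{prop:rate}, applied from $\beta^{(1)}$, thus shows that $\|v^{(n)}-v\|_\infty\to0$ uniformly over initial profiles and tie-breaking rules. Hence there is $n_0$, depending only on the game, such that
\begin{equation}
\label{eq:lock}
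\alpha^{(n),i}=\alpha^i\quad\text{on }I_k\qquad\text{for all }k,\ i\ne j_k,\ n\ge n_0 .
\end{equation}

\noindent
\emph{Step 3.} Suppose that $n\ge n_0$ and $\alpha^{(n)}=\alpha$ on $I_1\cup\dots\cup I_{k-1}$, which is no condition for $k=1$. By Lemma \ref{lem:value}, $v^{(n+1)}=v$ on this union. By Lemma \ref{lem:value} and \eqref{eq:lock}, also $v^{(n+1),j_k}=v^{j_k}$ on $I_k$. Now \eqref{eq:single} and \eqref{eq:lock} give $\alpha^{(n+1)}=\alpha$ on $I_1\cup\dots\cup I_k$. By induction, the claim holds with $n_*=n_0+K+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:N}(i)]
We use the induction of \cite[Section 4.2]{HLSY}, with Lemma \ref{lem:value} in place of their Euclidean estimate. Put $e_n(t):=|v^{(n)}(t)-v(t)|_\infty$. Then $e_1\le2c_v$, and \eqref{eq:cH} gives $|\alpha^{(n),j}(t)-\alpha^j(t)|\le2c_He_n(t)$. Therefore
$$
e_{n+1}(t)\le4c_vc_HN\int_t^Te_n(s)\,\d s,
$$
and so $e_{n+1}(t)\le2c_v(4c_vc_HN(T-t))^n/n!$. The last assertion follows from $n!\ge(n/e)^n$.
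\end{proof}

\section{Error analysis}
\label{sec:errors}

In practice, both the values and the responses are computed with errors. Errors in the values need separate attention here, because the response to them may be discontinuous. Let $\hat\beta^{(0)}\in\sA$ and $\delta_n\in[0,1]$. At step $n$, take $\hat v^{(n)}$ with
$$
\|\hat v^{(n)}-v^{\hat\beta^{(n-1)}}\|_\infty\le\delta_n ,
$$
and take $\hat\alpha^{(n)}\in\sA$ within $L^1$ distance $\delta_n$ of a profile that is greedy for $\hat v^{(n)}$. Then set $\hat\beta^{(n)}:=\rho_n\hat\beta^{(n-1)}+(1-\rho_n)\hat\alpha^{(n)}$.

\begin{Thm}
\label{thm:error}
For $g\in\sG$ there is a constant $C$, depending only on the game, such that
$$
\limsup_{n\to\infty}\big(\|\hat\beta^{(n)}-\alpha\|_{L^1}+\|\hat v^{(n)}-v\|_\infty\big)\le C\limsup_{n\to\infty}\delta_n .
$$
\end{Thm}

\begin{proof}
Use Proposition \ref{prop:contraction} with $\eps=1/2$. Put $e_n:=\|\hat\beta^{(n)}-\alpha\|_{1/2}$ and $\lambda_n:=(1-\rho_n)/2$. For a constant $c$ depending only on the game,
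$$
e_n\le\rho_ne_{n-1}+(1-\rho_n)\frac{e_{n-1}+c\delta_n}2=(1-\lambda_n)e_{n-1}+\lambda_nc\delta_n .
$$
If $\delta_n\le\delta$ for all large $n$, then $(e_n-c\delta)^+\le(1-\lambda_n)(e_{n-1}-c\delta)^+$ for those $n$. Since $\sum_n\lambda_n=\infty$, this gives $\limsup_ne_n\le c\delta$. Lemma \ref{lem:value} and the equivalence of norms complete the proof.
\end{proof}

A small deliberate error also takes care of the exceptional terminal costs.

\begin{Cor}
\label{cor:random}
Let $g\in\R^D$ be arbitrary and let $\tilde g$ be uniformly distributed on $g+[-\delta,\delta]^D$, where $\delta>0$. With probability one, all iterations \eqref{eq:iteration} for the terminal cost $\tilde g$ converge to a profile $\tilde\alpha$ that satisfies, in the original game,
$$
J^i(t,x,\tilde\alpha^i;\tilde\alpha)\le J^i(t,x,a;\tilde\alpha)+2\delta\qquad\text{for all }i,t,x\text{ and all controls }a .
$$
\end{Cor}

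\begin{proof}
Almost surely $\tilde g\in\sG$, so the limit is a pure MPE for $\tilde g$. Replacing $\tilde g$ by $g$ changes every finite cost by at most $\delta$.
\end{proof}

The perturbed game is no longer symmetric, so it has to be solved on the full state space $\sX$.

\section{Examples}
\label{sec:examples}

Both examples are symmetric models as in Remark \ref{rmk:sym}, with positions $\cX=\{0,1\}$ and $\lambda^0\equiv0$. We use the remaining time $s=T-t$, and primes denote derivatives in $s$.

\subsection{An adoption game that needs order $N$ iterations}

In this example, the equilibrium contains a wave of adoption that crosses order $N$ states, while each iteration advances it by at most one. The second feature is familiar from lower bounds for first-order optimization methods \cite{Nes}.

\begin{proof}[Proof of Theorem \ref{thm:N}(ii)]
Let $T=1$ and $\ell(b)=b^2/2$. Let $\lambda^1=1$ in position $0$ and $\lambda^1=0$ in position $1$, so that moves are irreversible. The terminal cost is $1$ in position $0$ and $G(j/N)$ in position $1$, where $j$ is the number of other players in position $1$. Here $G:[0,1]\to[0,1]$ is a fixed smooth function with $G=1$ on $[0,15/32]$ and $G=0$ on $[1/2,1]$. We may assume $N\ge128$, since otherwise there is nothing to prove.

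\vspace{5pt}\noindent
\emph{Step 1.} The MPE is unique, hence symmetric. Let $V_j(s)$ and $W_j(s)$ be the equilibrium values in positions $0$ and $1$. They lie in $[0,1]$. The equilibrium rate is $a_j=(V_j-W_j)^+$, and
$$
V_j'=-\tfrac12a_j^2+(N-j)a_j(V_{j+1}-V_j),\qquad W_j'=(N-j)a_{j+1}(W_{j+1}-W_j).
$$
The minimum principle gives $V_j\ge1-s/2\ge1/2$. Put $J:=\lceil N/2\rceil$. We claim that
$$
W_j(s)\le y_j(s):=4^{\,J-j-Ns/16},\qquad0\le j\le J .
$$
This holds for $j=J$, since $W_J\equiv0$. Suppose that it holds for $j+1\le J$. For $j$ it is trivial up to the time at which $y_j$ reaches $1$. After that time, $W_{j+1}\le y_j/4\le1/4$, so $q:=(N-j)a_{j+1}\ge N/8$. As $\ln4\le3/2$,
$$
(W_j-y_j)'\le q\Big(\frac{y_j}4-W_j\Big)+\frac{N\ln4}{16}\,y_j\le-q\,(W_j-y_j).
$$
The claim follows by downward induction. For $j_*:=\lceil7N/16\rceil+2\le J$ it yields $W_{j_*}(1)\le1/4$.

\vspace{5pt}\noindent
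\emph{Step 2.} We show by induction that the rate $\beta^{(n)}$ vanishes identically whenever $j\le15N/32-n$. This is true for $n=0$. Let $n\ge1$, and consider a player who sees $j\le15N/32-n$ others in position $1$. Whatever she does, each opponent in position $0$ sees $j$ or $j+1$ others in position $1$, and so does not move under $\beta^{(n-1)}$. Her terminal cost is therefore $1$ in both positions. Hence both of her values equal $1$ and her best response is $0$. The average $\beta^{(n)}$ vanishes as well.

If $1\le n\le N/32-3$, then $j_*\le15N/32-n$. At $t=0$, in position $1$ and with $j=j_*$, we thus have $v^{(n)}=1$ and $v\le1/4$.
\end{proof}

\subsection{A symmetric game with strictly convex cost}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $N=1$ and $T=1/100$. Let $\lambda^1=1$ if both players are in position $0$, and $\lambda^1=0$ otherwise. The running cost is $\frac14(b-1)^4+1$ in position $0$ and $\frac14(b-1)^4$ in position $1$. Write $g_{xy}$ and $v_{xy}$ for the terminal cost and the value of a player in position $x$ whose opponent is in position $y$. We consider the terminal costs with
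\begin{equation}
\label{eq:open}
0<s_0:=g_{10}-g_{01}-1<T,\qquad|g_{00}-g_{10}|<s_0^{3/2}/8 .
\end{equation}
They form an open subset of $\R^4$ that contains positive vectors.

\vspace{5pt}\noindent
\emph{Step 1.} We have $v_{10}=g_{10}$ and $v_{01}=g_{01}+s$. Put $\tau:=s-s_0$. If the opponent uses the rate $1+q(s)\ge0$, then $u=u^q:=v_{00}-g_{10}$ solves
$$
u'=f(\tau,u,q):=1+\min_{b\ge0}\big\{\tfrac14(b-1)^4-bu\big\}-(1+q)(1-\tau+u),\qquad u(0)=g_{00}-g_{10}.
$$
The best response is $1+\Phi(q)$, where $\Phi(q):=\max(u^q,-1)^{1/3}$ with the real cube root.

The function $y:=1-\tau+u$ is initially positive. It is positive when $u>0$, and it satisfies $y'\ge-(1+q)y$ when $u\le0$. So it stays positive, and $f$ is decreasing in $q$ along solutions. Since $f$ is locally Lipschitz in $u$, the comparison principle shows that $q\mapsto u^q$ and $\Phi$ reverse the pointwise order.

\vspace{5pt}\noindent
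\emph{Step 2.} For $u\ge-1$,
$$
f(\tau,u,q)=\tau-2u-\tfrac34|u|^{4/3}-q\,(1-\tau+u).
$$
Let $\psi:=|\tau|^{3/2}/8$, so that $\psi^{1/3}=|\tau|^{1/2}/2$ and $|\psi'|=\frac3{16}|\tau|^{1/2}$. Suppose that $|u|\le\psi$ and $0<|\tau|\le1/100$. Then the sum of the first three terms of $f$ has modulus at most $|\tau|^{1/2}/8$, and $1-\tau+u\ge3/4$. Hence
\begin{equation}
\label{eq:barrier}
f(\tau,u,\psi^{1/3})<-|\psi'|,\qquad f(\tau,u,-\psi^{1/3})>|\psi'| .
\end{equation}
By Peano's theorem, the equation $u'=f(\tau,u,u^{1/3})$ has a solution $u_*$ with $u_*(0)=g_{00}-g_{10}$. By \eqref{eq:open} and \eqref{eq:barrier}, it stays strictly between $-\psi$ and $\psi$ on $[0,s_0)$. Thus $u_*(s_0)=0$.

\vspace{5pt}\noindent
\emph{Step 3.} Let $u_\pm:=u_*$ on $[0,s_0]$ and $u_\pm:=\pm\psi$ on $[s_0,T]$, and put $q_\pm:=u_\pm^{1/3}$. By \eqref{eq:barrier},
$$
u_+'\le f(\tau,u_+,q_-),\qquad u_-'\ge f(\tau,u_-,q_+).
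$$
By comparison and Step 1, $q\le q_-$ implies $u^q\ge u_+$ and $\Phi(q)\ge q_+$. Likewise, $q\ge q_+$ implies $u^q\le u_-$ and $\Phi(q)\le q_-$.

The profile $\beta^{(0)}=0$ corresponds to $q^{(0)}=-1\le q_-$. The Picard iterates $q^{(n)}=\Phi(q^{(n-1)})$ therefore satisfy $q^{(2n)}\le q_-$ and $q^{(2n+1)}\ge q_+$. Since $q_-<q_+$ and $u_-<u_+$ on $(s_0,T]$, neither the controls nor the values converge.

Finally, $q^{(0)}\le q^{(2)}$, so the even iterates increase and the odd ones decrease. By Lemma \ref{lem:value} and dominated convergence, their limits satisfy $\Phi(\underline q)=\overline q$ and $\Phi(\overline q)=\underline q$. Thus $(1+\underline q,1+\overline q)$ and $(1+\overline q,1+\underline q)$ are two different MPEs.
\end{proof}

\end{document}
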